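\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{proposition}{Proposition}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Sparse Principal Component of a Low-rank Matrix by Fixed Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Asteris, Papailiopoulos, and Karystinos that the sparse principal component of an $N\times N$ positive semidefinite matrix of constant rank $D$ can be computed in time $\cO(N^{D+1})$.
Moving a single loading shows that an optimal support is separated from its complement by thresholds that are known in advance.
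Such a support is then recovered from a system of $D$ linear equations.
The proof is self-contained and covers every sparsity level and every degenerate input without case distinctions in the algorithm.
\end{abstract}

\section{Introduction}
Principal component analysis (PCA) summarizes data on $N$ variables by the directions in which they vary most.
The leading direction is an eigenvector of the covariance matrix and is easy to compute.

That eigenvector usually involves all $N$ variables, which makes it hard to interpret.
{\it Sparse PCA} asks for the best direction that involves at most $K$ of them.
This problem is NP-hard \cite{mwa}, and it is commonly approximated, for example by thresholding \cite{cj}, penalized regression \cite{zht}, or semidefinite relaxation \cite{abe}.

Exact solutions are available when the rank $D$ is constant.
Asteris, Papailiopoulos, and Karystinos \cite{apk11} obtained complexity $\cO(N^{D+1})$ by partitioning a space of spherical variables into cells and visiting the points where $D$ hypersurfaces meet.
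Their journal version \cite{apk14} streamlines the analysis of the cells, and at each such point it enumerates the ways of breaking the $D$-fold tie.
The treatment in \cite{pdk} assumes general position and enforces it by a separate perturbation argument.
Del Pia \cite{delpia} handles several components, with a larger exponent, using the algorithm of \cite{eos} for constructing hyperplane arrangements.
Han, Li, and Li \cite{hll} recover $\cO(N^D)$ candidate supports from a general theory of comonotone sets, through lifting and hyperplane arrangements.
Soltanalian and Mousavi \cite{sm} give a brief derivation, also based on arrangements, with $\cO(N^{2D-2})$ candidates for generic inputs.

{\bf Our Contribution:}
We prove the theorem of \cite{apk11} in full, in two elementary steps.
The arguments above describe the supports that arise as an auxiliary vector ranges over all directions, and so they must deal with the directions at which entries tie.
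We follow only one optimal support, and show that optimality gives it a {\it gap that can be computed from the input}.
The gap lets us move the auxiliary vector until $D$ linear equations determine it, while the support stays unambiguous however many entries tie.
We need no cells, arrangement algorithm, sorting, induction on the rank, general position, or limiting argument.

Several ingredients are borrowed.
The auxiliary vector and the search over candidate supports come from \cite{apk11}.
The move of one loading is used by Beck and Vaisbourd \cite{bv} to compare optimality conditions.
The inequality (\ref{eq:move}) that it yields, which we derive directly, is an instance of the quadratic margin in \cite[Theorem~3.2]{sm}.
Thresholds describe supports in \cite{abe}, and shifting data according to their index is in the spirit of symbolic perturbation \cite{em}.
Our second step is the standard argument for the existence of a vertex in linear programming \cite{schrijver}.
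What we add is the conversion of the margin into explicit thresholds, which removes the need to analyze ties.

\section{Problem Statement}
Let $\bC=\sigma\mathbf{I}_N+\bA$, where $\sigma\in\mathbb{R}$ and $\bA$ is symmetric positive semidefinite of rank $D$.
Let $\mathbb{S}_K^N$ be the set of unit vectors in $\mathbb{R}^N$ with at most $K$ nonzero entries, or {\it loadings}.
On this set $\bx^T\bC\bx=\sigma+\bx^T\bA\bx$.
If $D=0$, any coordinate vector is a maximizer, so we take $D\ge1$.
Write $\bA=\bV\bV^T$, where $\bV$ is $N\times D$ of rank $D$.
The $K$-sparse principal component of $\bC$ is then a solution of
\begin{equation}
\max_{\bx\in\mathbb{S}_K^N}\bx^T\bA\bx=\max_{\bx\in\mathbb{S}_K^N}\|\bV^T\bx\|^2.
\label{eq:problem}
\end{equation}

We denote the {\it rows} of $\bV$ by $\bv_1^T,\ldots,\bv_N^T$, and the submatrix with rows indexed by $I$ by $\bV_I$.
The best value of a unit vector supported within a nonempty set $I$ is
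\begin{equation}
\lambda(I)=\lambda_{\max}(\bV_I\bV_I^T)=\lambda_{\max}(\bV_I^T\bV_I).
\label{eq:value}
\end{equation}
When $\lambda(I)>0$, it is attained by $\bx_I=\bV_I\mathbf{z}/\|\bV_I\mathbf{z}\|$, where $\mathbf{z}$ is a leading eigenvector of the $D\times D$ matrix $\bV_I^T\bV_I$.
It therefore suffices to produce a short list of sets that includes the support of some solution of (\ref{eq:problem}).

As in \cite{apk11,apk14}, $D$ is a constant, and real arithmetic and eigenproblems of constant size have unit cost.
The factor $\bV$ is obtained from $\bA$ in time $\cO(N^2)$ by $D$ steps of pivoted Cholesky factorization.\footnote{If only $\bC$ and $D<N$ are given, then $\sigma$ is the least eigenvalue of the leading $(D+1)\times(D+1)$ block of $\bC$, because the same block of $\bA$ is positive semidefinite and singular.}

\section{Rank-$1$ and Rank-$2$ Examples}
Two small cases show the idea.
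The proof in Section~\ref{sec:main} does not depend on them.

\subsection{Rank-$1$: Staggered thresholds}
Let $\bV=(2,1,1)^T$ and $K=2$.
The set $\{1,2\}$ is an optimal support, but no common threshold selects it, because the last two entries are equal.
Instead, fix $t>0$ and give entry $i$ its own threshold $t+i$.
For $c=t+2$ we have $\bV c=(2t+4,\,t+2,\,t+2)^T$, and exactly the first two entries reach their thresholds.

\subsection{Rank-$2$: Two equations determine a support}
Let $\bV$ have rows $(1,-1)$, $(1,0)$, $(1,1)$, $(1,2)$, and let $K=2$.
The optimal support is $\{3,4\}$.
At $\bc=(1,0)^T$ all four entries of $\bV\bc$ tie, so sorting them gives no information.
Now place entry $2$ one unit below its threshold and entry $3$ on its threshold, that is, solve $\bv_2^T\bc=t+1$ and $\bv_3^T\bc=t+3$.
This gives
\[
\bV\bc=(t-1,\;t+1,\;t+3,\;t+5)^T,
\]
and exactly the entries $3$ and $4$ reach their thresholds.
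We show next that, for one explicit $t$, an optimal support always arises in this way.

\section{The Rank-$D$ Optimal Solution}
\label{sec:main}
The following is the main result of \cite{apk11}, with an explicit list of candidates.

\begin{proposition}
Let $\bC=\sigma\mathbf{I}_N+\bA$, where $\sigma\in\mathbb{R}$ and $\bA$ is an $N\times N$ symmetric positive semidefinite matrix of constant rank $D\ge1$.
For every $K\in\{1,\ldots,N\}$, a maximizer of $\bx^T\bC\bx$ over $\mathbb{S}_K^N$ can be computed in time $\cO(N^{D+1})$, from a list of at most $4^D\binom{N}{D}$ candidate supports that does not depend on $K$.
\hfill$\Box$
\end{proposition}

We give the algorithm, prove that it is correct, and count its operations.

{\it Algorithmic Steps:}
Let $\mu$ be the smallest nonzero value among $\|\bv_i\pm\bv_j\|^2$, $1\le i,j\le N$; one exists because $i=j$ is allowed.
Set
\begin{equation}
t=\frac{2N\tr(\bA)}{\mu},\qquad
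I(\bc)=\big\{i:|\bv_i^T\bc|\ge t+i\big\}.
\label{eq:t}
\end{equation}
For each set $B$ of $D$ indices with $\bV_B$ nonsingular, solve the $4^D$ linear systems
\begin{equation}
\bv_b^T\bc\in\{\pm(t+b-1),\ \pm(t+b)\},\qquad b\in B,
\label{eq:systems}
\end{equation}
and list $I(\bc)$ for each solution $\bc$.
Among the listed sets $I$ with $1\le|I|\le K$, choose one with the largest $\lambda(I)$, and output the vector described after (\ref{eq:value}).

{\it Correctness:}
Say that $\bc\in\mathbb{R}^D$ {\it separates} a set $I$ if
\begin{equation}
\begin{aligned}
|\bv_i^T\bc|&\ge t+i &&\text{for all } i\in I,\\
|\bv_j^T\bc|&\le t+j-1 &&\text{for all } j\notin I.
\end{aligned}
\label{eq:sep}
\end{equation}
In that case $I(\bc)=I$.
Hence it is enough to show that {\it (i)} the support of some solution of (\ref{eq:problem}) can be separated, and {\it (ii)} every set that can be separated is separated by a solution of one of the systems (\ref{eq:systems}).

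{\it Proof of (i).}
Among the solutions of (\ref{eq:problem}), take $\bx$ whose support $I$ has the smallest sum of indices.
Put $\lambda=\bx^T\bA\bx$ and $\by=\bA\bx$.
Then $0<\lambda\le\tr(\bA)$.
Since $\bx_I$ is a leading eigenvector of $\bV_I\bV_I^T$, we have $y_i=\lambda x_i\neq0$ for $i\in I$.

Fix $i\in I$ and $j\notin I$, and choose $s=\pm1$ with $sx_iy_j\ge0$.
Move the loading $x_i$ to position $j$ with sign $s$, which gives $\bx'=\bx+x_i(s\be_j-\be_i)\in\mathbb{S}_K^N$, where $\be_i,\be_j$ are coordinate vectors.
With $\bw=s\bv_j-\bv_i$ we have $\bV^T\bx'=\bV^T\bx+x_i\bw$ and $\bw^T\bV^T\bx=sy_j-y_i$, so
\begin{equation}
\begin{aligned}
0&\ge\|\bV^T\bx'\|^2-\|\bV^T\bx\|^2\\
&=2|x_i|\big(|y_j|-|y_i|\big)+x_i^2\|\bw\|^2.
\end{aligned}
\label{eq:move}
\end{equation}
Dividing by $2|x_i||y_i|=2\lambda x_i^2$ gives the first inequality in
\begin{equation}
\frac{|y_j|}{|y_i|}\le1-\frac{\|\bw\|^2}{2\lambda}\le1-\frac{i-j+1}{t+i}=\frac{t+j-1}{t+i}.
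\label{eq:gap}
\end{equation}
The second inequality is immediate if $j>i$.
If $j<i$, then $\bw\neq\mathbf{0}$, for otherwise $\bx'$ would be a solution with a smaller sum of indices.
Thus $\|\bw\|^2/(2\lambda)\ge\mu/(2\tr(\bA))=N/t$, and the second inequality holds again.

Let $\rho=\max_{i\in I}(t+i)/|y_i|$.
Then $\rho|y_i|\ge t+i$ for $i\in I$ by definition, and $\rho|y_j|\le t+j-1$ for $j\notin I$ by (\ref{eq:gap}).
The vector $\bc=\rho\bV^T\bx$ satisfies $\bV\bc=\rho\by$, so it separates $I$.

{\it Proof of (ii).}
Among the vectors that separate $I$, take $\bc$ for which the set $T$ of indices with equality in (\ref{eq:sep}) is as large as possible.
Suppose that some $\bu\neq\mathbf{0}$ is orthogonal to $\bv_k$ for all $k\in T$.
Along the line $\bc+\theta\bu$, the equalities indexed by $T$ persist.
Since $\bV$ has rank $D$, there is an $m\notin T$ with $\bv_m^T\bu\neq0$.
Then $\bv_m^T(\bc+\theta\bu)$ takes every real value, so inequality $m$ becomes an equality somewhere on the line.
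Take $\theta$ of least absolute value at which an inequality outside $T$ becomes an equality.
By continuity, $\bc+\theta\bu$ still separates $I$, and it has more equalities than $\bc$, a contradiction.

Therefore the vectors $\bv_k$, $k\in T$, span $\mathbb{R}^D$.
Any basis among them gives a set $B\subseteq T$ for which $\bc$ solves one of the systems (\ref{eq:systems}).

{\it Computational Complexity:}
Computing $\bV$ and $t$ takes time $\cO(N^2)$.
There are at most $4^D\binom{N}{D}$ systems, each of constant size.
For each of them, forming $I=I(\bc)$ and $\bV_I^T\bV_I$ takes time $\cO(N)$, and $\lambda(I)$ takes time $\cO(1)$.
The total is $\cO(N^{D+1})$, which completes the proof.
\hfill$\blacksquare$

Our bound on the length of the list exceeds the bound $2^{D-1}\binom{D}{\lfloor D/2\rfloor}\binom{N}{D}$ of \cite{apk14} by a factor that depends only on $D$.
In return, one list serves every $K$: keeping the best set of each size solves all $N$ sparsity levels in total time $\cO(N^{D+1})$.
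The thresholds also need no symbolic arithmetic.
Since $\|\bv_i\pm\bv_j\|^2=A_{ii}+A_{jj}\pm2A_{ij}$, a rational matrix $\bA$ gives a rational $t$ of polynomial bit length.

\section{Conclusions}
We gave an elementary proof that sparse PCA on a rank-$D$ positive semidefinite update of a scaled identity matrix is solvable in time $\cO(N^{D+1})$.
Moving one loading shows that an optimal support is separated by explicit thresholds, and moving the auxiliary vector shows that $D$ equations suffice to find it.
The resulting algorithm solves small linear systems, compares entries with fixed numbers, and keeps the best candidate.

\end{document}
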